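# A short proof of the asymptotic validity and optimality of CARS in the Gaussian two-sample model

Claude

*Autonomous unpublished manuscript*

**Summary.** Cai, Sun and Wang (2019) showed that covariate-assisted ranking and screening (CARS) controls the false discovery rate asymptotically and that a refined version attains the power of the oracle procedure. We give a short, self-contained proof in their setting: independent Gaussian pairs with known variances from a fixed mixture, and their kernel estimators, non-randomly tuned and consistent in mean integrated squared error. As in their work, optimality concerns nominal levels below the proportion of nulls. The proof compares the sizes of two rejection sets and needs no convergence of thresholds. Its main step is a finite sample bound for independent and identically distributed tests, which is linear in the mean absolute error of the estimated statistics.

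*Keywords*: Compound decision theory; False discovery rate; Local false discovery rate; Multiple testing with covariates; Oracle inequality

## 1. Introduction

Many large-scale testing procedures estimate the posterior probability of each null hypothesis, sort the estimates and reject for as long as their running average stays below a nominal level $\alpha$. This rule is due to Sun and Cai (2007). The CARS procedure of Cai, Sun and Wang (2019), hereafter CSW, applies it to two-sample problems, with posterior probabilities that depend on a primary and an auxiliary statistic. Their main result, theorem 2, concerns independent tests from a fixed mixture and assumes $L_2$-consistent kernel estimators. It says that CARS is asymptotically valid, and that a refined version is asymptotically as powerful as an oracle that knows the model.

The conventional proof locates the data-driven threshold. CSW interpolate two empirical processes, invert them and show that two random thresholds have a common limit. This involves a perturbation analysis of indicator functions and a weak law for a dependent triangular array. Two further propositions show that an intermediate procedure is conservative and that the false discovery rate (FDR) is close to its marginal version (mFDR).

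This paper gives a proof with none of these steps. Assign to each hypothesis a cost, equal to its posterior null probability minus $\alpha$. The oracle and the refined CARS procedure each select the hypotheses that they regard as cheapest, until the total cost is about 0. Under either procedure, every hypothesis that is left out has a cost bounded away from 0. Neither can therefore select many more hypotheses than the other, and two sets of nearly equal size and cost have nearly equal power. Validity is easier and requires only a lower bound on the number of rejections.

We also prove two facts that the original argument takes for granted: that the limiting statistic falls below $\alpha$ with positive probability, and that $L_2$-consistency implies consistency at the observed points. No result of CSW is used.

Two earlier ideas underlie the proof. The view of the problem as a knapsack with costs and a capacity is taken from Basu *et al.* (2018). The direct comparison of true and estimated posterior error rates appears in Sun *et al.* (2015) and Abraham *et al.* (2022). Section 2 describes the model and Section 3 states the results. Section 4 treats extensions and earlier proofs, and Section 5 lists open issues. The proofs are in Appendix A. Appendix B deals with the possibility that the refined estimator is negative.

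## 2. Model and problem formulation

### 2.1. A bivariate random-mixture model

For two Gaussian samples with known variances, CSW reduce feature $i$ to a pair $Z_i=(T_{1i},T_{2i})$. The first component is the standardized difference of the sample means. The second is a standardized weighted sum, independent of the first given the population means. The resulting model is

$$
Z_i\mid\xi_i\sim N(\xi_i,I_2),\qquad \theta_i=\mathbb I(\xi_{1i}\ne0),\qquad 1\le i\le m, \tag{2.1}
$$

where the $(\xi_i,Z_i)$ are independent and identically distributed (IID). The law of $\xi_i=(\xi_{1i},\xi_{2i})$ does not depend on $m$. It is arbitrary, except that $\pi_1=\mathbb P(\theta_i=1)$ lies in $(0,1)$.

Let $\phi$ be the standard normal density, $f$ the density of $Z_i$ and $q^*(t_2)=(1-\pi_1)f(t_2\mid\theta_i=0)$. The oracle statistic, written $T^i_{\rm OR}$ by CSW, is the local false discovery rate (Efron *et al.*, 2001)

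$$
L_i=\mathbb P(\theta_i=0\mid Z_1,\dots,Z_m)=\frac{q^*(T_{2i})\,\phi(T_{1i})}{f(Z_i)}.
$$

*Proposition 1.* Under model (2.1), for any measurable $q:\mathbb R\to(0,\infty)$, the law of $q(T_{21})\phi(T_{11})/f(Z_1)$ has no atoms and gives positive mass to $(0,t)$ for every $t>0$.

### 2.2. Problem formulation

Fix $\alpha\in(0,1)$. We identify a testing rule with its rejection set $A$, a function of $Z_1,\dots,Z_m$. With $0/0=0$, its FDR (Benjamini and Hochberg, 1995), its mFDR and its expected number of true positives are

$$
{\rm FDR}_A=\mathbb E\,\frac{\sum_{i\in A}(1-\theta_i)}{|A|},\qquad
{\rm mFDR}_A=\frac{\mathbb E\sum_{i\in A}(1-\theta_i)}{\mathbb E|A|},\qquad
{\rm ETP}_A=\mathbb E\sum_{i\in A}\theta_i .
$$

We write $x_+$ and $x_-$ for the positive and negative parts of $x$, and $\|\cdot\|$ for the $L_2$-norm under Lebesgue measure.

## 3. Oracle and data-driven procedures

### 3.1. Oracle procedure

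The benchmark is given by theorem 1 of CSW. For completeness we include its proof, which is the usual Neyman–Pearson argument.

*Theorem 1.* Under model (2.1), let $Q(t)$ be the mFDR of $\{i:L_i<t\}$, for $0<t\le1$.

(a) $Q$ is non-decreasing and $Q(t)<t$.

(b) Suppose that $\alpha<Q(1)=1-\pi_1$, and put $\lambda=\sup\{t:Q(t)\le\alpha\}$. The oracle rule $O=\{i:L_i<\lambda\}$ has mFDR equal to $\alpha$ and maximizes ETP among all rules with mFDR at most $\alpha$.

### 3.2. Estimation of the test statistic

We use the estimators of CSW. Let $K$ be a bounded symmetric probability density with $K(0)>0$, and put $K_h(t)=K(t/h)/h$. All tuning parameters are non-random, and the bandwidths $h_1$ and $h_2$ tend to 0. Let $P_i=P(T_{1i})$ be a $p$-value that is uniform under the null. For fixed $\tau\in(0,1)$, define

$$
\hat f(t_1,t_2)=\frac1m\sum_{j=1}^mK_{h_1}(t_1-T_{1j})K_{h_2}(t_2-T_{2j}),\qquad
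\hat q^\tau(t_2)=\frac1m\sum_{j=1}^m\frac{\mathbb I(P_j>\tau)}{1-\tau}K_{h_2}(t_2-T_{2j}).
$$

The target of $\hat q^\tau$ is

$$
q^\tau(t_2)=\frac1{1-\tau}\int_{\{P(t_1)>\tau\}}f(t_1,t_2)\,{\rm d}t_1\ \ge\ q^*(t_2), \tag{3.1}
$$

where the inequality holds because $f(t_1,t_2)\ge q^*(t_2)\phi(t_1)$.

The refined estimator $\hat q^*=\sum_{r=1}^J\ell_r\hat q^{\tau_r}$ extrapolates to $\tau=1$ by local linear smoothing over a grid. We take it in the set-up of section 3.4 of CSW:

- the grid is equally spaced across $(0,1)$;
- the smoothing kernel is Riemann integrable and supported on $[-1,1]$;
- its bandwidth satisfies $h_\tau\to0$ and $Jh_\tau\to\infty$;
- the $p$-values are two sided, or one sided with all non-zero effects on that side.

These details, and the formula for $\ell_r$, are used only in Appendix B.

With $(\hat q,q)$ equal to $(\hat q^\tau,q^\tau)$ or $(\hat q^*,q^*)$, the estimated statistic and its target are

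$$
\hat L_i=\frac{\hat q(T_{2i})\phi(T_{1i})}{\hat f(Z_i)}\wedge1,\qquad
U_i=\frac{q(T_{2i})\phi(T_{1i})}{f(Z_i)}\wedge1. \tag{3.2}
$$

The conditions of CSW, as $m\to\infty$, are as follows.

*Condition 1.* $\mathbb E\|\hat q^\tau-q^\tau\|^2\to0$.

*Condition 1′.* $\mathbb E\|\hat q^*-q^*\|^2\to0$.

*Condition 2.* $\mathbb E\|\hat f-f\|^2\to0$.

An $L_2$-norm ignores the values of a function at the $m$ data points, so the form of the estimators matters in the next result.

*Proposition 2.* Consider model (2.1) and the estimators above. Assume condition 2, together with condition 1 if $\hat q=\hat q^\tau$ or condition 1′ if $\hat q=\hat q^*$. Then $\mathbb E|\hat L_1-U_1|\to0$.

### 3.3. The CARS procedure

Sort the statistics as $\hat L_{(1)}\le\dots\le\hat L_{(m)}$, breaking ties by index. CARS rejects the set $S$ consisting of the first $k$ hypotheses, where

$$
k=\max\Big\{0\le j\le m:\ \sum_{i=1}^j(\hat L_{(i)}-\alpha)\le0\Big\}. \tag{3.3}
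$$

*Theorem 2* (CSW, theorem 2). Consider model (2.1) and the estimators of Section 3.2.

(a) If $\hat q=\hat q^\tau$ and conditions 1 and 2 hold, then ${\rm FDR}_S\le\alpha+o(1)$ and ${\rm mFDR}_S\le\alpha+o(1)$.

(b) If $\hat q=\hat q^*$, conditions 1′ and 2 hold and $\alpha<1-\pi_1$ as in theorem 1, then ${\rm FDR}_S=\alpha+o(1)$ and ${\rm ETP}_S/{\rm ETP}_O=1+o(1)$.

*Remark 1.* Local linear weights take both signs, so $\hat L_i$ can be negative in part (b). The original proof treats the statistic as bounded, and Appendix B supplies the missing control. If negative values are replaced by 0, then Appendix A alone proves the theorem, for arbitrary non-random weights $\ell_r$ and grid points $\tau_r$.

### 3.4. A finite sample bound

Theorem 2 follows from a bound that involves neither kernels nor normality.

*Theorem 3.* Let $(\theta_i,Z_i)$ be IID with any distribution, and let $L_i=\mathbb P(\theta_i=0\mid Z_i)$. Let $U_i=u(Z_i)$ satisfy $L_i\le U_i\le1$, where $u$ is non-random. Apply rule (3.3) to arbitrary statistics $\hat L_i\le1$ computed from $Z_1,\dots,Z_m$. Put

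$$
b=\mathbb E(\alpha-U_1)_+,\qquad
\varepsilon=\frac1m\sum_{i=1}^m\mathbb E|\hat L_i-U_i|+\frac2{\sqrt m},
$$

and suppose that $b>0$.

(a) Both ${\rm FDR}_S$ and ${\rm mFDR}_S$ are at most $\alpha+2\varepsilon/b$.

(b) Suppose also that $U_i=L_i$ and that, for some constant $\lambda$, the rule $O=\{i:L_i<\lambda\}$ has mFDR equal to $\alpha$. Then

$$
|{\rm FDR}_S-\alpha|\le\frac{2\varepsilon}{b},\qquad
\Big|\frac{{\rm ETP}_S}{{\rm ETP}_O}-1\Big|\le\frac{2\varepsilon}{b^2}.
$$

## 4. Extensions and connections with existing work

### 4.1. A general bivariate model

Suppose only that the pairs are IID from a fixed density whose null part is $q^*(t_2)f_{10}(t_1)$, with $f_{10}$ known and used in place of $\phi$. Normality enters our proofs only through proposition 1 and Appendix B. Hence theorem 2(a) remains true whenever $\mathbb P(U_1<\alpha)>0$. Theorem 2(b) remains true if, in addition, the oracle has mFDR exactly $\alpha$ and negative statistics are replaced by 0. The argument of CSW also relies on a positive rejection probability, an exact oracle level and bounded statistics.

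The first requirement cannot be omitted. Let $Z_i\sim N(0,I_2)$ be independent of $\theta_i$, with $\pi_1=\frac12$ and $\alpha<\frac12$. Take $h_1=h_2=m^{-1/6}$, so that conditions 1 and 2 hold. The $i$th term of $\hat f(Z_i)$ alone gives $\hat L_i\le Cm^{5/6}\phi(T_{1i})$ for a constant $C$, whereas $\min_i\phi(T_{1i})=m^{-1+o_{\mathbb P}(1)}$. Thus $S$ is non-empty with probability tending to 1, and ${\rm FDR}_S\to\frac12$.

### 4.2. Earlier proofs

For validity, the closest arguments are those of Sun *et al.* (2015) and Abraham *et al.* (2022), for spatial and hidden Markov models respectively. They divide the total estimation error by the number of rejections. Theorem 3(a) is a quantitative form of that idea. Cao *et al.* (2022) also obtained asymptotic FDR control from a vanishing mean absolute error, assuming continuous limiting distributions.

For optimality, the proofs known to us, including those of Sun and Cai (2007), Basu *et al.* (2018) and CSW, pass through a limiting threshold. Marandon *et al.* (2022) derived rates for the same stepwise rule in parametric mixtures. They assume finite Vapnik–Chervonenkis dimensions and Lipschitz continuity of both the distribution function of the statistic and the oracle threshold. Their remainder involves the square root of the parameter error. Basu *et al.* (2021) compared the true and estimated rankings directly, but at a common number of rejections.

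The step that we add is the comparison of the two numbers of rejections, in inequalities (A.6) and (A.7). The constant $b$ is the expected knapsack capacity per hypothesis in the formulation of Basu *et al.* (2018). Up to estimation error, it bounds from below both the fraction of hypotheses rejected and the cost of any further rejection. For this reason theorem 3 needs no continuity of distributions, no uniqueness of thresholds and no uniform law of large numbers.

## 5. Discussion

We mention three issues that the results above do not settle.

(a) *What happens under increasing sparsity?* Since $b\le\alpha\pi_1$, theorem 3 is informative only if the estimation error is small relative to the proportion of signals.

(b) *Can the tuning be data driven?* Theorem 3 allows any estimator, but our proof of proposition 2 uses non-random bandwidths. Estimated variances are also outside the scope of theorem 2, as they are in CSW.

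(c) *Which oracle should be the benchmark?* Optimality here is relative to rules that control mFDR. A constraint on FDR alone leads to a different oracle (Heller and Rosset, 2021; Nie and Wu, 2023).

## Appendix A: Proofs of main theorems

Define the size, the cost and the posterior error rate of a rule $A$ by

$$
n(A)=\frac{|A|}m,\qquad c(A)=\frac1m\sum_{i\in A}(L_i-\alpha),\qquad W(A)=\frac{\sum_{i\in A}L_i}{|A|}.
$$

Then $n(A)\{W(A)-\alpha\}=c(A)$, including when $A$ is empty. Conditioning on the data gives

$$
{\rm FDR}_A=\mathbb EW(A),\qquad
({\rm mFDR}_A-\alpha)\,\mathbb En(A)=\mathbb Ec(A),\qquad
\frac{{\rm ETP}_A}m=(1-\alpha)\mathbb En(A)-\mathbb Ec(A). \tag{A.1}
$$

For any $\lambda$, the set $O=\{i:L_i<\lambda\}$ minimizes $\sum_{i\in A}(L_i-\lambda)$ over all sets $A$. Equivalently,

$$
(\lambda-\alpha)\{n(A)-n(O)\}\le c(A)-c(O). \tag{A.2}
$$

### A.1. Proofs of proposition 1 and theorem 1

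For fixed $t_2$, the function

$$
t_1\mapsto f(t_1,t_2)/\phi(t_1)=\mathbb E\{\exp(t_1\xi_{11}-\xi_{11}^2/2)\,\phi(t_2-\xi_{21})\}
$$

is finite and strictly convex on $\mathbb R$, because $\pi_1>0$. It is therefore continuous and unbounded above, and it takes each value at most twice. Since $f>0$, proposition 1 follows from Fubini's theorem.

Consequently $Q(t)=\mathbb E(L_1\mid L_1<t)$ is well defined and continuous. It is less than $t$, and raising $t$ only adds values above the current mean. This proves part (a) of theorem 1. Since $L_1<1$, we have $Q(1)=1-\pi_1$.

In part (b), $Q(\alpha)<\alpha<Q(1)$ gives $\alpha<\lambda<1$ and $Q(\lambda)=\alpha$, so $\mathbb Ec(O)=0$. If ${\rm mFDR}_A\le\alpha$, then (A.1) and (A.2) yield

$$
\frac{{\rm ETP}_A-{\rm ETP}_O}m\le\frac{1-\lambda}{\lambda-\alpha}\,\mathbb Ec(A)\le0.\qquad\square
$$

### A.2. Proof of theorem 3

Let $\hat c$ denote the cost computed with $\hat L_i$ in place of $L_i$, and put

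$$
\Delta=\frac1m\sum_{i=1}^m|\hat L_i-U_i|,\qquad
\hat b=\frac1m\sum_{i=1}^m\{(\alpha-\hat L_i)_+\wedge1\}.
$$

The variable $\hat b$ is within $\Delta$ of an average of $m$ IID variables in $[0,1]$ with mean $b$. Hence $\mathbb E|\hat b-b|\le\varepsilon$. For any random variables $Y\in[0,1]$ and $D$, it follows that

$$
(b\wedge\hat b)\,Y\le D\ \text{ and }\ \mathbb ED\le\varepsilon\quad\Longrightarrow\quad\mathbb EY\le2\varepsilon/b, \tag{A.3}
$$

because $bY\le D+|\hat b-b|$.

By definition $\hat c(S)\le0$. If $k<m$, let $s=\hat L_{(k+1)}-\alpha\le1$ be the estimated cost of the next hypothesis. Maximality of $k$ gives $\hat c(S)+s/m>0$, so $s>0$. Thus, whether or not $k<m$, the set $S$ contains every $i$ with $\hat L_i\le\alpha$. Using $L_i\le U_i$ as well, we obtain

$$
n(S)\ge\hat b,\qquad c(S)\le\hat c(S)+\Delta\le\Delta. \tag{A.4}
$$

If $k<m$, then in the positive sum $\sum_{i\le k+1}(\hat L_{(i)}-\alpha)$ the positive terms total at most $ms$ and the negative terms total at most $-m\hat b$. Therefore

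$$
s\ge\hat b\quad\text{and}\quad\hat c(S)\ge-1/m\qquad\text{if }k<m. \tag{A.5}
$$

#### A.2.1. Proof of part (a)

Let $Y$ be either $\{W(S)-\alpha\}_+$ or the constant $({\rm mFDR}_S-\alpha)_+$, and let $D=n(S)Y$. In both cases (A.1) and (A.4) give $\hat bY\le D$ and $\mathbb ED\le\mathbb E\Delta\le\varepsilon$. Now apply (A.3).

#### A.2.2. Proof of part (b)

Here $|c(A)-\hat c(A)|\le\Delta$ for every $A$. Since ${\rm mFDR}_O=\alpha$, we have $\lambda>\alpha$ and

$$
0=\mathbb Ec(O)=\mathbb E\{(L_1-\alpha)_+\mathbb I(L_1<\lambda)\}-b.
$$

In particular $\lambda-\alpha\ge b$. Put $D=\Delta+|c(O)|+1/m$. As $c(O)$ is an average of centred IID variables bounded by 1, we have $\mathbb ED\le\varepsilon$.

If $|S|\ge|O|$, then (A.2) and (A.4) give

$$
0\le b\{n(S)-n(O)\}\le c(S)-c(O)\le D, \tag{A.6}
$$

and in particular $c(S)\ge c(O)\ge-D$.

If $|S|<|O|$, then $k<m$. The set $S$ holds the $k$ smallest estimated costs, and all the others are at least $s$. By (A.5),

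$$
\hat b\{n(O)-n(S)\}\le\hat c(O)-\hat c(S)\le D, \tag{A.7}
$$

and $c(S)\ge\hat c(S)-\Delta\ge-D$.

In both cases, therefore,

$$
\hat b\,|W(S)-\alpha|\le|c(S)|\le D,\qquad(b\wedge\hat b)\,|n(S)-n(O)|\le D.
$$

By (A.3), $\mathbb E|W(S)-\alpha|$ and $\mathbb E|n(S)-n(O)|$ are at most $2\varepsilon/b$. The first bound proves the claim about FDR. The second, with (A.1) and $b\le\alpha$, gives

$$
|{\rm ETP}_S-{\rm ETP}_O|/m\le2(1-\alpha)\varepsilon/b+\varepsilon\le2\varepsilon/b.
$$

Finally, ${\rm ETP}_O/m=\mathbb E\{(1-L_1)\mathbb I(L_1<\lambda)\}\ge b$. $\square$

### A.3. Proof of proposition 2

Both $\hat f$ and $\hat q$ have the form $\hat g(x)=m^{-1}\sum_jw_jH(x-X_j)$. Here $X_j$ is $Z_j$ or $T_{2j}$, the weight $w_j$ is 1 or a function of $P_j$, and $H$ is a rescaled kernel. Write $g$ for the target. The bias–variance decomposition is

$$
\mathbb E\|\hat g-g\|^2=\|\mathbb E\hat g-g\|^2+m^{-1}\{\mathbb E(w_1^2)\|H\|^2-\|\mathbb E\hat g\|^2\}.
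$$

Both terms are non-negative, so both tend to 0. Hence $\|\mathbb E\hat g\|$ is bounded and $\mathbb E(w_1^2)\|H\|^2/m\to0$. For $\hat f$ and $\hat q$ respectively, this says that

$$
mh_1h_2\to\infty,\qquad\mathbb E(w_1^2)/(mh_2)\to0. \tag{A.8}
$$

In particular $mh_2\to\infty$. Since $|w_1|\le1+w_1^2$, we obtain $\mathbb E|w_1|\sup H/m\to0$ for both estimators.

We now use the replace-one device familiar from stability theory (Bousquet and Elisseeff, 2002). Let $\hat g'$ be computed with $Z_1$ replaced by an independent copy. Then

$$
\mathbb E|\hat g(X_1)-\hat g'(X_1)|\le2\,\mathbb E|w_1|\sup H/m\to0.
$$

Moreover $\hat g'$ has the law of $\hat g$ and is independent of $X_1$. If $p$ is the density of $X_1$, then for all $\eta,M>0$,

$$
\mathbb P\{|\hat g'(X_1)-g(X_1)|>\eta\}\le\mathbb P\{p(X_1)>M\}+M\eta^{-2}\,\mathbb E\|\hat g-g\|^2.
$$

Letting $m\to\infty$ and then $M\to\infty$ shows that $\hat g(X_1)\to g(X_1)$ in probability. As $f(Z_1)>0$, it follows that $\hat L_1\to U_1$ in probability. Bounded convergence gives $\mathbb E|(\hat L_1)_+-U_1|\to0$.

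This completes the proof for non-negative statistics. For $\hat q^*$ without truncation at 0, Appendix B shows that $\mathbb E(\hat L_1)_-\to0$. $\square$

### A.4. Proof of theorem 2

Take $U_i$ as in (3.2). By (3.1), $U_i\ge L_i$ in part (a), and $U_i=L_i$ in part (b). The constant $b$ does not depend on $m$ and is positive by proposition 1. Proposition 2 and symmetry in $i$ give $\varepsilon\to0$. In part (b), ${\rm mFDR}_O=\alpha$ by theorem 1. Theorem 3 now gives every claim. $\square$

## Appendix B: Negative values of the refined estimator

Let $\hat q=\hat q^*$, so that $w_j=\sum_r\ell_r\mathbb I(P_j>\tau_r)/(1-\tau_r)$. We show that $\mathbb E(\hat L_1)_-\to0$.

*The weights.* Equation (3.13) of CSW defines

$$
\ell_r=\frac{\{s_2-s_1(\tau_r-\tau_J)\}K_{h_\tau}(\tau_r-\tau_J)}{J(s_0s_2-s_1^2)},\qquad
s_\nu=\frac1J\sum_{r=1}^J(\tau_r-1)^\nu K_{h_\tau}(\tau_r-\tau_J).
$$

Hence $\sum_r|\ell_r|\le(s_0s_2+s_1^2)/(s_0s_2-s_1^2)$. By Riemann summation, this ratio converges to the same expression with $\int_0^1x^\nu K(x)\,{\rm d}x$ in place of $s_\nu$. The limit is finite by the strict Cauchy–Schwarz inequality.

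The $p$-values specified in Section 3.2 satisfy $\mathbb P(P_j>\tau\mid\xi_j,T_{2j})\le1-\tau$. Thus $\mathbb E(|w_j|\mid T_{2j})\le B$ for a constant $B$ and all large $m$.

*The denominator.* Put $\kappa=K(0)^2/(mh_1h_2)$. Let $\tilde f$ and $\tilde q$ be $\hat f$ and $\hat q$ with the first summand deleted, so that $\hat f(Z_1)=\kappa+\tilde f(Z_1)$. Define $\rho(z)=f(z)/\{\kappa+\tilde f(z)\}$. For $j\ge2$, let $\rho_j(z)\ge\rho(z)$ be obtained by deleting the $j$th summand as well. We claim that, for a constant $C$,

$$
\mathbb E\rho_j(z)^2\le C^2\qquad\text{for all }z\text{ and all large }m. \tag{B.1}
$$

The denominator of $\rho_j(z)$ is $\kappa+X$, where $X$ is a sum of $m-2$ independent terms in $[0,a\kappa]$ and $a=\sup K^2/K(0)^2$. Model (2.1) and $\cosh\ge1$ give

$$
f(z+v)+f(z-v)\ge2\exp(-|v|^2/2)f(z).
$$

Since $K$ is symmetric and $h_1,h_2\to0$, it follows that $\mu=\mathbb EX\ge f(z)/2$ for all $z$, once $m$ is large.

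Chernoff's inequality states that a sum of independent $[0,1]$-valued variables with total mean $\nu$ is below $\nu/2$ with probability at most $\exp(-\nu/8)$ (Dubhashi and Panconesi (2009), theorem 1.1). Therefore

$$
\mathbb E(\kappa+X)^{-2}\le4\mu^{-2}+\kappa^{-2}\exp\{-\mu/(8a\kappa)\}\le(4+128a^2)\mu^{-2},
$$

which proves (B.1).

*The negative part.* Separating the first summand of $\hat q$ and conditioning on $Z_1$ gives

$$
\mathbb E(\hat L_1)_-\le\frac{Bh_1}{K(0)}+\iint\phi(t_1)\,\mathbb E\{\tilde q(t_2)_-\,\rho(t_1,t_2)\}\,{\rm d}t_1{\rm d}t_2.
$$

On $|t_2|\le M$, use $\tilde q_-\le|\tilde q-q^*|$, inequality (B.1) and the Cauchy–Schwarz inequality. This region contributes at most $C(2M\,\mathbb E\|\tilde q-q^*\|^2)^{1/2}$, which tends to 0 by condition 1′ and (A.8).

On $|t_2|>M$, use

$$
\tilde q(t_2)_-\,\rho(t_1,t_2)\le\frac1m\sum_{j\ge2}|w_j|K_{h_2}(t_2-T_{2j})\,\rho_j(t_1,t_2).
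$$

Since $\rho_j$ is independent of $Z_j$, this region contributes at most $BC\,\mathbb P(|T_{21}+h_2V|>M)$, where $V$ is an independent variable with density $K$. Let $m\to\infty$ and then $M\to\infty$. $\square$

## References

Abraham, K., Castillo, I. and Gassiat, É. (2022) Multiple testing in nonparametric hidden Markov models: an empirical Bayes approach. *J. Mach. Learn. Res.*, **23**, no. 94.

Basu, P., Cai, T. T., Das, K. and Sun, W. (2018) Weighted false discovery rate control in large-scale multiple testing. *J. Am. Statist. Ass.*, **113**, 1172–1183.

Basu, P., Fu, L., Saretto, A. and Sun, W. (2021) An empirical Bayes approach to controlling the false discovery exceedance. *Preprint arXiv:2111.03885*.

Benjamini, Y. and Hochberg, Y. (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc.* B, **57**, 289–300.

Bousquet, O. and Elisseeff, A. (2002) Stability and generalization. *J. Mach. Learn. Res.*, **2**, 499–526.

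Cai, T. T., Sun, W. and Wang, W. (2019) Covariate-assisted ranking and screening for large-scale two-sample inference (with discussion). *J. R. Statist. Soc.* B, **81**, 187–234.

Cao, H., Chen, J. and Zhang, X. (2022) Optimal false discovery rate control for large scale multiple testing with auxiliary information. *Ann. Statist.*, **50**, 807–857.

Dubhashi, D. P. and Panconesi, A. (2009) *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge: Cambridge University Press.

Efron, B., Tibshirani, R., Storey, J. D. and Tusher, V. (2001) Empirical Bayes analysis of a microarray experiment. *J. Am. Statist. Ass.*, **96**, 1151–1160.

Heller, R. and Rosset, S. (2021) Optimal control of false discovery criteria in the two-group model. *J. R. Statist. Soc.* B, **83**, 133–155.

Marandon, A., Rebafka, T., Roquain, E. and Sokolovska, N. (2022) False membership rate control in mixture models. *Preprint arXiv:2203.02597*.

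Nie, Y. and Wu, Y. (2023) Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. *Preprint arXiv:2302.06809*.

Sun, W. and Cai, T. T. (2007) Oracle and adaptive compound decision rules for false discovery rate control. *J. Am. Statist. Ass.*, **102**, 901–912.

Sun, W., Reich, B. J., Cai, T. T., Guindani, M. and Schwartzman, A. (2015) False discovery control in large-scale spatial multiple testing. *J. R. Statist. Soc.* B, **77**, 59–83.
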